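\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Thresholds for Full Cooperation Between Service Providers in a Covered Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Mobile Network Operator (MNO) invests in resources, a Mobile Virtual Network Operator (MVNO) leases some of them, and the two compete in prices for End-Users (EUs) who have no outside option. For quadratic costs and uniformly distributed EUs, the Subgame Perfect Nash Equilibrium (SPNE) is known to involve full or partial leasing, but the boundary between the two was located only numerically. We characterize this boundary for every log-concave distribution of EUs and all increasing convex leasing tariffs and investment costs, provided that the MVNO can attract EUs and that fully leased resources are profitable at the margin. An SPNE exists, and full leasing is an SPNE outcome exactly when the investment cost coefficient $\gamma$ is at least a threshold. For power tariffs there is also a threshold in the leasing fee $s$. In the original model it is $s=8\gamma$. We solve that model, and its extension to moderately biased EUs, in closed form, and prove that the outcome is unique at every fee $s>\gamma$ other than the threshold. The fee threshold does not extend to all convex costs: for one smooth strictly convex cost, full and partial leasing alternate infinitely often as $s$ grows.
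\end{abstract}

\section{Introduction}

A Mobile Virtual Network Operator (MVNO) serves End-Users (EUs) over infrastructure that belongs to a Mobile Network Operator (MNO). The two Service Providers (SPs) are therefore partners in the wholesale market and rivals in the retail market. Every resource that the MNO leases out earns her a fee and also strengthens her competitor.

In this work, we ask when the MNO ends up leasing all of her new resources. We use the sequential game of Lotfi, Chen and Sarkar \cite{LCS}, which originates in \cite{LS}. For quadratic costs and uniformly distributed EUs, they showed that the Subgame Perfect Nash Equilibrium (SPNE) has one of two forms: partial leasing (Outcome~A) or full leasing (Outcome~B). The investment is left as the solution of a nonconcave maximization, and uniqueness is obtained from a tie-breaking assumption. Their simulations indicate that B gives way to A when the leasing fee crosses a threshold, and they expect similar behavior under any convex cost \cite[footnote 1]{LCS}.

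The closest later work is \cite{PartI}, which allows EUs to have a common bias $\Delta$ toward one SP and also treats an outside option and a second MNO. In its base case with $|\Delta|<1$, the investment is still implicit, and both the threshold and the uniqueness of the SPNE rest on computation \cite[Remark 2 and Section II-D]{PartI}. The sequel \cite{PartII} studies bargaining. Other models of leasing appear in \cite{Duan,BenKhalifa}.

We keep the timing of \cite{LCS} and consider EUs with no outside option. We allow any log-concave distribution of EUs, a bias, and two unrelated cost functions from a class that contains all increasing convex costs (Section~\ref{sec:model}). We assume that the MVNO attracts some EUs when she leases everything, and that fully leased resources are profitable at the margin.

In Section~\ref{sec:general}, we prove that an SPNE exists and describe all SPNE outcomes without a tie-breaking rule. Our main result, Theorem~\ref{thm:main}, gives the exact threshold in the investment cost that separates the two outcomes. For power tariffs, it also gives a threshold in the fee.

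In Section~\ref{sec:uniform}, we take uniform EUs, $|\Delta|<1$, and a common cost function $I^k$ with $k>1$. The equilibrium investment is then unique for all fees but at most one. For $k=2$, we obtain the threshold and the whole outcome in closed form. This answers the uniqueness question of \cite{PartI} for uncapped investments, and corrects the numerical threshold reported there.

In Section~\ref{sec:limits}, we show why the results on the fee need a power tariff. For every other thrice differentiable tariff with positive second derivative, a higher fee increases the leased fraction in some market of our class (with a possibly nonconvex investment cost). Moreover, with the EUs of \cite{LCS}, there is a convex cost for which no fee threshold exists. Section~\ref{sec:conclusion} concludes.

Several of our tools are standard. Price equilibria under log-concavity are studied in \cite{CN,AGR}, and we use the description of log-concave densities in \cite{Bobkov}. Our exchange arguments are those of monotone comparative statics \cite{Topkis,MS}. The idea that a leader can resolve the follower's ties by perturbing her own move appears in \cite{vSZ}.

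\section{Model}\label{sec:model}

\subsection*{SPs:}
The MNO, SP$_L$, invests in $I_L>0$ resources, of which the MVNO, SP$_F$, leases $I_F\in[0,I_L]$. As in \cite{PartI}, we call $t=I_F/I_L$ the \emph{degree of cooperation}. SP$_j$ charges $p_j$ and serves a fraction $n_j$ of the EUs at unit cost $c$. Prices below $c$ are weakly dominated, and we exclude them. The payoffs are
\begin{align*}
\pi_F&=n_F(p_F-c)-sC(I_F),\\
\pi_L&=n_L(p_L-c)+sC(I_F)-\gamma K(I_L).
\end{align*}
Here $s>0$ is the fee and $\gamma>0$ is the investment cost coefficient. The tariff $C$ and the investment cost $K$ are admissible in the following sense.

\begin{definition}
A function $C:[0,\infty)\to[0,\infty)$ is \emph{admissible} if it is continuous and strictly increasing, $C(0)=0$, and $z\mapsto C(e^z)$ is strictly convex.
\end{definition}

Every strictly increasing convex function with $C(0)=0$ is admissible, and so is $I^k$ for every $k>0$. An admissible function is unbounded. Moreover, for $0\le b<b'$,
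\begin{equation}\label{eq:key}
C(b'I)-C(bI)\ \text{ is strictly increasing in } I>0.
\end{equation}
This is clear for $b=0$. For $b>0$, it is an increment of $C(e^z)$ over an interval of fixed length.

\subsection*{EUs:}
An EU of type $x$ gets $v_L-tx-p_L$ from SP$_L$ and $v_F-(1-t)(1-x)-p_F$ from SP$_F$, and must join one of them. The bias is $\Delta=v_L-v_F$. Types have a distribution function $G$ with a log-concave density $g$. The interior of the support is $(x_-,x_+)$, which may be unbounded. Logit and probit demands are thus included.

The game of \cite{LCS} has types uniform on $[0,1]$, $\Delta=0$ and $C(I)=K(I)=I^2$. The base case of \cite{PartI} adds the bias.

\subsection*{Sequential Game Formulation:}
There are four stages:
\begin{enumerate}
\item SP$_L$ chooses $I_L$.
\item SP$_F$ chooses $I_F$, or equivalently $t\in[0,1]$.
\item The SPs set their prices simultaneously.
\item Each EU joins the SP that offers the higher utility.
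\end{enumerate}
An SPNE is a profile of pure strategies that induces a Nash Equilibrium (NE) in every subgame.

\section{Log-Concave EUs and General Costs}\label{sec:general}

We solve the game backward in Section~\ref{sec:spne} and derive the thresholds in Section~\ref{sec:outcome}.

\subsection{SPNE Analysis}\label{sec:spne}

\subsubsection*{Stage 4}
Let $\theta=1+\Delta-t$. The indifferent type is $\theta+p_F-p_L$. Hence $n_L=G(\theta+p_F-p_L)$ and $n_F=1-n_L$.

\subsubsection*{Stage 3}
The pricing subgame depends on the investments only through $t$.

\begin{theorem}\label{thm:price}
For each $t$, the pricing subgame has a unique NE. Let $R_j(t)=n_j(p_j-c)$ be the revenues at this NE, and let $J=R_L+R_F$. Then:
\begin{itemize}
\item[(a)] $R_L$ and $R_F$ are convex and $1$-Lipschitz. $R_L$ is nonincreasing, $R_F$ is nondecreasing, and each is strictly monotone where it is positive.
\item[(b)] $J$ is convex and is not constant on any interval.
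\item[(c)] If types are uniform on $[0,w]$, $a=2w-1-\Delta$ and $0<a+t<3w$, then $n_F=(a+t)/(3w)$, $p_j=c+wn_j$, and
\begin{equation}\label{eq:unif}
R_F=\frac{(a+t)^2}{9w},\qquad R_L=\frac{(3w-a-t)^2}{9w}.
\end{equation}
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:price}. In this section, convexity takes the place of the explicit prices used in \cite{LCS,PartI}.

\subsubsection*{Stage 2}
Given $I_L=I$, SP$_F$ obtains
\[
V(I)=\max_{0\le t\le1}\{R_F(t)-sC(tI)\}.
\]
Let $T(I)$ be the set of maximizers. By the maximum theorem, $V$ is continuous and $T$ has a closed graph. Also, $0\le V\le R_F(1)$. If $R_F(1)=0$, then SP$_F$ never leases anything. We exclude this case from now on.

\begin{assumption}\label{as:viable}
$R_F(1)>0$, i.e., SP$_F$ attracts some EUs when she leases all the resources.
\end{assumption}

\begin{theorem}\label{thm:lease}
Let $I<I'$, $t\in T(I)$ and $t'\in T(I')$.
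\begin{itemize}
\item[(a)] $t'\le t$.
\item[(b)] There is $\bar I\in(0,\infty)$ such that $T=\{1\}$ below $\bar I$, $1\in T(\bar I)$, and $1\notin T$ above $\bar I$.
\item[(c)] If $I\ge\bar I$, then $t'I'\le tI$.
\end{itemize}
\end{theorem}

\begin{remark}
Beyond $\bar I$, additional investment weakly reduces even the absolute amount leased. The response need not be unique or continuous.
\end{remark}

\begin{proof}
(a) If $t'>t$, then optimality at $I'$ and at $I$ gives
\begin{align*}
s[C(t'I')-C(tI')]&\le R_F(t')-R_F(t)\\
&\le s[C(t'I)-C(tI)],
\end{align*}
which contradicts \eqref{eq:key}.

(b) For $\tau\in[1/2,1]$, convexity of $C(e^z)$ gives
\[
C(I)-C(\tau I)\le \ln(1/\tau)\,C(eI)\le2(1-\tau)C(eI).
\]
The outer inequality is trivial for $\tau<1/2$. Convexity of $R_F$ gives $R_F(1)-R_F(\tau)\ge(1-\tau)(R_F(1)-R_F(0))$. Thus,
\begin{equation}\label{eq:small}
2sC(eI)\le R_F(1)-R_F(0)\ \Longrightarrow\ 1\in T(I).
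\end{equation}
Since $R_F(1)>R_F(0)$, this applies to all small $I$. On the other hand, $1\in T(I)$ requires $sC(I)\le R_F(1)$. By the closed graph property there is a largest $I$ with $1\in T(I)$. Call it $\bar I$ and apply (a).

(c) Write $l=tI$ and $l'=t'I'$. First let $l'\le I$, so that both leases are feasible at both investments. If $l'>l$, then
\begin{align*}
R_F(l'/I')-R_F(l/I')&\ge s[C(l')-C(l)]\\
&\ge R_F(l'/I)-R_F(l/I).
\end{align*}
The middle term is positive. By convexity of $R_F$, the last term is at least $I'/I$ times the first. This is a contradiction, so $l'\le l$.

By (a), the condition $l'\le I$ holds whenever $tI'\le I$. If $0<t<1$, we pass from $I$ to $I'$ in finitely many steps of ratio at most $1/t$. All responses on the way are at most $t$, so the preceding argument applies to each step. If $t=0$, then $t'=0$. If $t=1$, then $I=\bar I$. The cases already treated give $l'\le I''$ for every $I''\in(\bar I,I')$, and hence $l'\le\bar I$.
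\end{proof}

\subsubsection*{Stage 1}
The leasing payment is a transfer between the SPs. Therefore, when $t\in T(I)$, the payoff of SP$_L$ is
\begin{equation}\label{eq:Pi}
\Pi(I,t)=J(t)-V(I)-\gamma K(I).
\end{equation}

\begin{assumption}\label{as:margin}
$sC-\gamma K$ is strictly increasing on $[0,\bar I]$.
\end{assumption}
For $K=C$, this says that $s>\gamma$. Both assumptions are in force in the rest of the paper. Whenever $s$ or $\gamma$ varies, we consider only values that satisfy them.

\begin{theorem}\label{thm:invest}
An SPNE exists. The SPNE outcomes $(I_L^*,t^*)$ are exactly the maximizers of $\Pi$ over $\Gamma=\{(I,t):I>0,\ t\in T(I)\}$. Each satisfies $I_F^*\le\bar I\le I_L^*$.
\end{theorem}

\begin{remark}
In particular, SP$_L$ has the same payoff in every SPNE, however SP$_F$ resolves her ties off the equilibrium path.
\end{remark}

\begin{proof}
An SPNE amounts to a selection $\tau(I)\in T(I)$ together with a maximizer of $\Pi(I,\tau(I))$. A maximizer over $\Gamma$ is supported by any selection that passes through it.

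Conversely, fix a selection $\tau$ and $I>0$. Theorem~\ref{thm:lease}(a) and the closed graph property give
\begin{equation}\label{eq:limits}
\tau(I-)=\max T(I),\qquad \tau(I+)=\min T(I).
\end{equation}
By Theorem~\ref{thm:price}(b), $J$ can attain its maximum over $T(I)$ only at these two points. By \eqref{eq:Pi} and continuity, it follows that $\sup_I\Pi(I,\tau(I))=\sup_\Gamma\Pi$. So every SPNE outcome maximizes $\Pi$ over $\Gamma$.

For $I<\bar I$, the payoff is $R_L(1)+sC(I)-\gamma K(I)<\Pi(\bar I,1)$. Also, $\Pi\to-\infty$ as $I\to\infty$. Since $\Gamma$ is closed, the maximum is attained, and only at $I\ge\bar I$. Theorem~\ref{thm:lease}(c) gives $I_F^*\le\bar I$.
\end{proof}

\subsection{The Outcome of the Game}\label{sec:outcome}

By Theorems~\ref{thm:lease} and \ref{thm:invest}, the two forms found in \cite{LCS} persist:
\begin{itemize}
\item \textbf{Outcome A:} $t^*<1$ and $I_F^*\le\bar I\le I_L^*$.
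\item \textbf{Outcome B:} $t^*=1$ and $I_F^*=I_L^*=\bar I$.
\end{itemize}
We now determine which one occurs. Let $\bar t=\min T(\bar I)$. We call Outcome~B \emph{essentially unique} if it is an SPNE outcome and no other pair is, except possibly $(\bar I,\bar t)$. The exception requires $\bar t<1$ and $J(\bar t)=J(1)$, and it gives both SPs the same payoffs as B.

Before investment costs, the best payoff of SP$_L$ at $I$ and her payoff in Outcome~B are
\[
H(I)=\max_{t\in T(I)}J(t)-V(I),\quad H_B=J(1)-V(\bar I).
\]
The function $H$ is bounded and does not depend on $\gamma$. Define
\begin{equation}\label{eq:gstar}
\gamma^*=\sup_{I>\bar I}\frac{H(I)-H_B}{K(I)-K(\bar I)}\in[0,\infty].
\end{equation}

\begin{theorem}\label{thm:main}
Let $g$ be log-concave, let $C$ and $K$ be admissible, and let Assumptions~\ref{as:viable} and \ref{as:margin} hold.
\begin{itemize}
\item[(a)] If $\gamma<\gamma^*$, every SPNE yields Outcome~A. If $\gamma\ge\gamma^*$, Outcome~B is an SPNE outcome, and it is essentially unique if $\gamma>\gamma^*$.
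\item[(b)] Every selection of $I_L^*$ is nonincreasing in $\gamma$. For all but countably many $\gamma$, all SPNE have the same $I_L^*$ and the same payoffs.
\item[(c)] Let $C(I)=I^k$ with $k>0$, and fix $\gamma$. Every selection of $s(I_L^*)^k$ is nondecreasing in $s$, and the largest and the smallest equilibrium values of $t$ are nonincreasing in $s$. There is $s^*\in[0,\infty]$ such that Outcome~B is essentially unique for $s<s^*$, and every SPNE yields Outcome~A for $s>s^*$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (c) puts no further restriction on $K$ or $g$. A threshold may lie outside the range allowed by Assumption~\ref{as:margin}, in which case there is no transition.
\end{remark}

\begin{proof}
By Theorem~\ref{thm:invest}, $(I,t)$ is an SPNE outcome if and only if $I$ maximizes $H-\gamma K$ and $t$ maximizes $J$ over $T(I)$.

(a) If $\gamma<\gamma^*$, then some $I>\bar I$ is strictly better for SP$_L$ than Outcome~B. If $\gamma\ge\gamma^*$, then
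\[
H(I)-\gamma K(I)\le H_B-\gamma K(\bar I)\quad\text{for all } I>\bar I.
\]
Letting $I\downarrow\bar I$ and using \eqref{eq:limits}, we get $J(\bar t)\le J(1)$. Hence $t=1$ maximizes $J$ over $T(\bar I)$, and B is an SPNE outcome. If $\gamma>\gamma^*$, the displayed inequality is strict, so $I_L^*=\bar I$. By Theorem~\ref{thm:price}(b), $t^*\in\{\bar t,1\}$.

(b) Let $I$ and $I'$ be optimal for $\gamma$ and $\gamma'$. Adding the two optimality inequalities gives $(\gamma-\gamma')(K(I)-K(I'))\le0$, which is the monotonicity. The intervals spanned by the optimal investments at different values of $\gamma$ therefore have disjoint interiors, and only countably many of them are nondegenerate. Finally, $I_L^*$ determines both payoffs.

(c) Put $y=sI^k$. SP$_F$ maximizes $R_F(t)-yt^k$. Thus $T$, $V$ and $H$ depend on $(s,I)$ only through $y$, and $\bar y=s\bar I^k$ does not depend on $s$. The investment cost is $\gamma K(y^{1/k}s^{-1/k})$. By \eqref{eq:key} applied to $K$, the cost of a given increase in $y$ is strictly decreasing in $s$. Let $(y,t)$ and $(y',t')$ be outcomes at fees $s<s'$. Adding the optimality inequalities shows that $y\le y'$.

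If $y<y'$, then $t'\le t$ by Theorem~\ref{thm:lease}(a). If $y=y'$, then $t$ and $t'$ maximize $J$ over the same set, so both are equilibrium values at both fees. This proves the monotonicity of the extreme values of $t$.

Let $s^*$ be the supremum of the fees at which B is an SPNE outcome, with $s^*=0$ if there are none. Above $s^*$, only A occurs. If $s<s^*$, then B is an outcome at some higher fee. So every outcome at $s$ has $y=\bar y$, and $t=1$ maximizes $J$ over $T(\bar I)$. Hence B is essentially unique.
\end{proof}

\section{Uniform EUs and Power Costs}\label{sec:uniform}

In this section, types are uniform on $[0,1]$, $|\Delta|<1$, $C(I)=K(I)=I^k$ with $k>1$, and $s>\gamma$ with $\gamma$ fixed. Put $a=1-\Delta\in(0,2)$ and $\rho=\gamma/s$. Then \eqref{eq:unif} holds with $w=1$ for all $t\in[0,1]$, and both assumptions are satisfied.

\subsection{SPNE Analysis}

Define
\begin{align*}
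b(t)&=3k-(k+1)a-(k+2)t,\\
d(t)&=(k-1)a+(k-2)t,\\
r(t)&=t^k\,b(t)/d(t),\qquad Y(t)=\tfrac2k(a+t)t^{1-k}.
\end{align*}

\begin{theorem}\label{thm:power}
In the setting of this section:
\begin{itemize}
\item[(a)] For all fees but at most one, all SPNE have the same $I_L^*$ and the same payoffs.
\item[(b)] If $k\ge2$, the SPNE outcome is unique for $s\ne s^*$. For $s<s^*$, $t^*=1$. For $s>s^*$, $t^*$ is the smallest positive root of $r(t)=\rho$. At every fee, $9s(I_L^*)^k=Y(t^*)$.
\item[(c)] If $k\ge2$ and $\Delta=0$, then $\gamma<s^*<\infty$, and $t^*$ jumps at $s^*$ if and only if $k<3+\sqrt{10}/2$. For the remaining $k$, $s^*=\gamma(2k-3)/(k-3)$.
\end{itemize}
\end{theorem}

\begin{remark}
The discontinuities in the simulations of \cite{LCS} thus depend on the exponent. They disappear from $k\approx4.58$ onward.
\end{remark}

\begin{proof}
(a) Now let $y=9sI^k$. SP$_F$ maximizes $(a+t)^2-yt^k$, whose derivative is $kt^{k-1}(Y(t)-y)$. We have $Y(0+)=\infty$ and $Y'(t)=-\frac2kt^{-k}d(t)$, where $d$ is affine and $d(0)>0$. So $Y$ first decreases and then possibly increases. It follows that $t=0$ is never optimal, and that an interior maximizer is the root of $Y(t)=y$ on the decreasing branch. Hence the equation $y=Y(t)$ matches the investments $I>\bar I$ continuously and bijectively with the responses $t\in(0,\bar t)$, and $d>0$ on this interval.

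Along this branch, $9\pi_L$ equals
\[
U(t)=(3-a-t)^2+\tfrac2k\,t(a+t)-\rho Y(t),
\]
and differentiation gives
\begin{equation}\label{eq:Uprime}
U'(t)=|Y'(t)|\,(\rho-r(t)).
\end{equation}
Since $b$ is decreasing, $r$ is positive on an initial subinterval of $(0,\bar t)$, possibly empty, and nonpositive after it. On this subinterval,
\[
\frac{t\,r'(t)}{r(t)}=k+\frac{b'd-bd'}{b(t)\,\big(d(t)/t\big)}.
\]
The numerator is constant, because $b$ and $d$ are affine. The denominator is a product of two positive, strictly decreasing functions. So on this subinterval $r$ strictly increases from $r(0)=0$ and then possibly strictly decreases. By \eqref{eq:Uprime}, $U$ has at most one local maximum in $(0,\bar t)$, and it can only be the smallest positive root of $r=\rho$.

Thus at most one optimal investment exceeds $\bar I$. Suppose that it ties with $\bar I$ at some fee. By Theorem~\ref{thm:main}(c), only $\bar I$ is optimal at lower fees, and $\bar I$ is not optimal at higher fees. This proves (a).

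(b) If $k\ge2$, then $d>0$ on $[0,1]$. The response of SP$_F$ is therefore always unique, $\bar t=1$, and $9s\bar I^k=Y(1)$. Outcome~A now requires $I_L^*>\bar I$. The claim follows from the proof of (a) and Theorem~\ref{thm:main}(c).

(c) Here $a=1$. For $0<t<1$, let $M(t)$ be the average of $r$ over $[t,1]$ with weight $|Y'|$. By \eqref{eq:Uprime}, $U(t)-U(1)$ has the sign of $M(t)-\rho$. So B is an SPNE outcome if and only if $\rho\ge\rho^*:=\sup M$.

We have $M(1-)=r(1)=(k-3)/(2k-3)$. Also, $\int_0^1r|Y'|=3-4/k>0$ and $\int_0^1|Y'|=\infty$. Hence $M(t)\to0$ through positive values as $t\downarrow0$, and $\rho^*>0$. Next, $b-d=k(1-2t)$ and $b/d\le3$. The first fact gives $r<1$ on $(1/2,1]$, and the second gives $r\le3/4$ on $[0,1/2]$. Thus $\rho^*<1$, and $s^*=\gamma/\rho^*\in(\gamma,\infty)$.

If $r$ is increasing on $[0,1]$, then $\rho^*=r(1)$, and the root of $r=\rho$ tends to $1$ as $s\downarrow s^*$. There is no jump. Otherwise, either $r(1)\le0$ or $r$ is strictly decreasing near $1$. In both cases $\rho^*>\max\{0,r(1)\}$, so $\rho^*=M(t_0)$ for some $t_0\in(0,1)$. Then $t_0$ is an equilibrium value at $s^*$, and $t^*\le t_0$ for all $s>s^*$ by Theorem~\ref{thm:main}(c). There is a jump.

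Finally, by the shape of $r$, it is increasing on $[0,1]$ exactly when $k>3$ and $r'(1)\ge0$. For $k>3$,
\[
\frac{r'(1)}{r(1)}=\frac{k\,(2k^2-12k+13)}{(k-3)(2k-3)},
\]
which is nonnegative exactly when $k\ge3+\sqrt{10}/2$.
\end{proof}

\subsection{The Outcome for Quadratic Costs}

\begin{corollary}\label{cor:quad}
Let types be uniform on $[0,1]$, $k=2$, $|\Delta|<1$ and $s>\gamma$. The threshold is
\[
s^*=\frac{8(1-\Delta)}{(1+3\Delta)^2}\,\gamma\quad\text{if }\Delta>-\tfrac13,
\]
and $s^*=\infty$ otherwise. For $s<s^*$, the unique outcome has $t^*=1$. For $s>s^*$, the unique outcome has
\[
t^*=\frac{1+\Delta}{4}\Big(1+2\sin\frac{\arcsin\xi}{3}\Big),\quad
\xi=\frac{8(1-\Delta)\gamma}{(1+\Delta)^3s}-1.
\]
For $s=s^*$, there are exactly two outcomes, with $t^*=1$ and $t^*=(1+3\Delta)/4$. In all cases:
\begin{itemize}
\item \textbf{Stage 1:} $I_L^*=\sqrt{(1-\Delta+t^*)/(9st^*)}$.
\item \textbf{Stage 2:} $I_F^*=t^*I_L^*$.
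\item \textbf{Stage 3:} $p_F^*=c+n_F^*$ and $p_L^*=c+n_L^*$.
\item \textbf{Stage 4:} $n_F^*=(1-\Delta+t^*)/3$ and $n_L^*=1-n_F^*$.
\end{itemize}
\end{corollary}

\begin{proof}
For $k=2$ we have $Y(t)=1+a/t$ and
\[
U(t)-U(1)=\frac{1-t}{t}\,\big[t(1+3\Delta-2t)-a\rho\big].
\]
If $\Delta\le-1/3$, the bracket is negative. Otherwise, it has its unique maximum at $t=(1+3\Delta)/4\in(0,1)$, with value $(1+3\Delta)^2/8-a\rho$. This gives $s^*$ and the outcomes for $s\le s^*$.

For $s>s^*$, Theorem~\ref{thm:power}(b) shows that $t^*$ is the smallest positive root of $t^2(3(1+\Delta)-4t)=a\rho$. Substituting $t=(1+\Delta)(1+2v)/4$ gives $3v-4v^3=\xi$ with $v>-1/2$. The left side increases from $-1$ to $1$ on $[-1/2,1/2]$ and decreases afterward. A root exists, so $-1<\xi\le1$, and the smallest one is $v=\sin(\frac13\arcsin\xi)$. The remaining formulas follow from Theorems~\ref{thm:power}(b) and \ref{thm:price}(c).
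\end{proof}

\subsection{Discussion}

In the model of \cite{LCS}, the threshold is $s^*=8\gamma$. At this fee, the degree of cooperation falls from $1$ to $1/4$, and no value in between is ever an equilibrium. The payoff of SP$_F$ falls from $2/9$ to $5/36$, while SP$_L$ earns $11/36$ in both outcomes.

For uncapped investments, Corollary~\ref{cor:quad} shows that the uniqueness suggested in \cite[Remark 2]{PartI} holds exactly when $s\ne s^*$. The small lower bound on $I_L$ imposed there lies below $\bar I$ and has no effect.

For $\gamma=0.5$ and $\Delta=0$, the arXiv version of \cite{PartI} reports a transition near $s=2$, accompanied by a drop in the payoff of SP$_L$. The exact threshold is $s=4$. Moreover, the payoff of SP$_L$ is continuous, since it is a finite supremum of affine functions of $\rho$. The discrepancy is consistent with the use of a local maximizer: here $\max r=1/4$, so $U$ has an interior local maximum as soon as $s>4\gamma$, but this maximum becomes global only at $s=8\gamma$.

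\section{Tariffs That Are Not Powers}\label{sec:limits}

The threshold in $\gamma$ holds for every admissible tariff. We now show that the conclusions about $s$ do not.

\subsection{A Higher Fee Can Increase Cooperation}

\begin{theorem}\label{thm:converse}
Let $C$ be admissible and three times continuously differentiable on $(0,\infty)$, with $C''>0$. Suppose that $C$ is not a multiple of a power. Then there are a uniform distribution on an interval, a bias, an admissible $K$, and fees $s_0<s_1$, satisfying both assumptions with $\gamma=1$, such that every equilibrium value of $t$ at $s_1$ exceeds every equilibrium value at $s_0$.
\end{theorem}

\begin{remark}
Among such smooth tariffs, the monotonicity of $t$ in Theorem~\ref{thm:main}(c) therefore characterizes the powers. The function $K$ that we construct need not be convex.
\end{remark}

\begin{proof}
In this proof, $x$ denotes the amount leased. Let $P(x)=xC'(x)$ and $\eta(x)=1+xC''(x)/C'(x)>1$, so that $P'=\eta C'$. If $\eta$ were constant, $C$ would be a multiple of a power. Choose $x_0$ with $\eta'(x_0)\ne0$, and put
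\[
\psi(x)=\beta+\frac{\beta-1}{\eta(x)-1}.
\]
We take $\beta>0$ on the side of $1$ that makes $\psi'(x_0)>0$, and so close to $1$ that $\psi>0$ and $(P\psi)'>0$ on $X=[x_0/2,2x_0]$. Set $\alpha=2/(3(1+\beta))$ and $s_0=\alpha/(2P(x_0))$.

\textbf{Step (i): linear revenues.} Consider Stages 1 and 2 with $R_F=\alpha t$ and $R_L=-\alpha\beta t$. The objective of SP$_F$ is strictly concave. She leases everything if and only if $sP(I)\le\alpha$. For larger $I$, her lease, as long as it is positive, satisfies
\begin{equation}\label{eq:foc}
sIC'(x)=\alpha,\qquad t=sP(x)/\alpha .
\end{equation}
At the fee $s_0$, the investment $I=2x_0$ gives $x=x_0$ and $t=1/2$. Fix $I_-<2x_0<I_+$ close to $2x_0$. For all $s$ near $s_0$, we then have $\bar I<I_-$, and the lease lies in $X$ for $I\in[\bar I,I_+]$.

On $(0,\bar I]$, the payoff $H=sC(I)-\alpha\beta$ is strictly increasing. On $[\bar I,I_+]$, we have $H=s(C(x)-\beta P(x))$. By \eqref{eq:foc}, $d\ln x/d\ln I=-1/(\eta-1)$, and so
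\[
\frac{dH}{d\ln I}=sP(x)\psi(x).
\]
This is positive and strictly decreasing in $I$. Let $q=\alpha\psi(x_0)/2$ and
\[
K_0(I)=q\ln^+(I/I_-)+N\ln^+(I/I_+),
\]
where $\ln^+=\max\{\ln,0\}$. For $s$ near $s_0$, $H-K_0$ has a unique maximizer on $(0,I_+]$. It lies in $(I_-,I_+)$ and is given by $sP(x)\psi(x)=q$, so that $t=q/(\alpha\psi(x))$.

At $s_0$, this gives $x=x_0$ and $t=1/2$. Fix $s_1$ slightly above $s_0$. Then $x$ is slightly below $x_0$, so $\psi(x)<\psi(x_0)$ and $t>1/2$. At both fees, $H$ is bounded and is differentiable at $I_+$. We can thus fix $N$ so large that no $I>I_+$ is better than $I_+$. The two maximizers are then global and unique.

\textbf{Step (ii): approximation by a market.} Let types be uniform on $[0,w]$. Choose $\Delta$ so that $a=3w/(1+\beta)$ in \eqref{eq:unif}, and let $K=K_0+C/w$, which is admissible. Subtracting $R_F(0)$ and $R_L(0)$ from the payoffs changes no decision. After this normalization, the revenues converge uniformly to those of Step (i) as $w\to\infty$.

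Fix $s\in\{s_0,s_1\}$. The limiting response of SP$_F$ is unique, so all her best responses converge to it, uniformly for $I$ in compact subsets of $(0,\infty)$. In particular, $\bar I<I_-$ for large $w$. Since $K=C/w$ on $[0,I_-]$, both assumptions hold for large $w$.

By \eqref{eq:small}, $\bar I$ stays bounded away from $0$. The normalized $H$ is uniformly bounded, and $K\ge K_0\to\infty$. So the equilibrium investments remain in a compact subset of $(0,\infty)$. Every limit point of SPNE outcomes is therefore optimal in the game of Step (i). Hence the equilibrium values of $t$ tend to $1/2$ at $s_0$, and to a larger number at $s_1$. Any large enough $w$ proves the theorem.
\end{proof}

\subsection{A Convex Cost With No Fee Threshold}

Next we keep the model of \cite{LCS} and change only the function $I^2$.

\begin{theorem}\label{thm:alternate}
Let types be uniform on $[0,1]$ and $\Delta=0$. There is an admissible $C$, infinitely differentiable with $C''>0$ on $(0,\infty)$, with the following property. For $K=C$ and every $\gamma>0$, there are arbitrarily large fees at which Outcome~B is the only SPNE outcome, and arbitrarily large fees at which every SPNE yields Outcome~A.
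\end{theorem}

\begin{proof}
We make $C$ almost linear at some scales and quadratic at others. Let $x_n=2^{-7^n}$ for $n\ge0$. Choose a smooth $\kappa:(0,\infty)\to(0,1]$ with
\[
\kappa<x_n^3/2\ \text{ on }[x_n^4,x_n],\qquad \kappa=1\ \text{ on }[x_n^6,x_n^5].
\]
This is possible because the intervals are disjoint and accumulate only at $0$. Define $C$ by $C(0)=0$ and $C'(I)=\exp\int_1^I\kappa(v)\,dv/v$. Then $C''>0$, $C'(0+)=0$, and $C'(I)\ge I$ for $I\le1$.

By \eqref{eq:unif}, $R_F=(1+t)^2/9$ and $J=(5-2t(1-t))/9$. Since $C'(0+)=0$, the response $t=0$ is never optimal. Write $x=x_n$ with $n$ large.

\textbf{Step (i): fees that yield B.} At $I=x$, the derivative of the payoff of SP$_F$ has the sign of
\[
\frac{2(1+t)}{9xC'(tx)}-s .
\]
On $[x^3,1]$, the fraction has elasticity $t/(1+t)-\kappa(tx)>0$, so it is strictly increasing. Thus no best response lies in $(x^3,1)$, whatever the fee.

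The set of fees with $1\in T(x)$ contains all small fees, is bounded, and is closed in $(0,\infty)$. Let $s$ be its largest element. Approaching $s$ from above shows that $T(x)$ also meets $[0,x^3]$ at the fee $s$. Hence $\bar I=x$ and $0<\bar t\le x^3$. Indifference gives $sC(x)\ge R_F(1)-R_F(x^3)$, so $s\to\infty$ as $n\to\infty$.

At any $I>x$, SP$_F$ can still lease $\bar tx$. Therefore,
\[
V(x)-V(I)\le R_F(\bar t)-R_F(\bar tx/I)\le x^2(I-x).
\]
Also, $C(I)-C(x)\ge x(I-x)$ and $J\le J(1)$. For $t\in T(I)$, \eqref{eq:Pi} now gives
\[
\Pi(I,t)-\Pi(x,1)\le(x^2-\gamma x)(I-x),
\]
which is negative once $x<\gamma$. Since $J(\bar t)<J(1)$, B is the only SPNE outcome.

\textbf{Step (ii): fees that yield A.} Let $z=x^5$ and $s=4/(9zC'(z))$, which also tends to infinity. For $I>z$, we have $sIC'(I)>4/9=R_F'(1)$, so $\bar I\le z$. On $[xz,z]$ we have $C'(v)=vC'(z)/z$, and below $xz$ we have $C'\le xC'(z)$. Integrating gives $C(z)\le(1+x^2)zC'(z)/2$. Outcome~B therefore pays SP$_L$ at most
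\[
R_L(1)+sC(z)\le\tfrac19+\tfrac29(1+x^2)\longrightarrow\tfrac13 .
\]
If she invests $x$ instead, then $t\le z/x=x^4$ by Theorem~\ref{thm:lease}(c). She then earns at least $R_L(x^4)-\gamma C(x)$, which tends to $4/9$. For large $n$, B is not an SPNE outcome.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For EUs with log-concave types and no outside option, and under Assumptions~\ref{as:viable} and \ref{as:margin}, full and partial leasing are separated by a threshold in the investment cost for all increasing convex costs. A threshold in the fee exists for power tariffs, and is explicit in the quadratic uniform model with $|\Delta|<1$. It can fail for other convex tariffs, so lowering the fee does not always promote cooperation. We have not treated an outside option or several MNOs, where the question of exact thresholds remains.

\appendices
\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

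Following \cite{Bobkov}, let $h(u)=g(G^{-1}(u))$ for $0<u<1$. Its right derivative is $(\ln g)'_+(G^{-1}(u))$, which is nonincreasing. So $h$ is positive and concave, and it extends continuously to $[0,1]$. Consequently, $u/h(u)$ is nondecreasing and $(1-u)/h(u)$ is nonincreasing. The function
\[
\Theta(u)=G^{-1}(u)+\frac{2u-1}{h(u)}
\]
is thus an increasing bijection from $(0,1)$ onto $(\theta_-,\theta_+)$. Here $\theta_-=x_--1/h(0)$ and $\theta_+=x_++1/h(1)$, with $1/0=\infty$.

\textbf{Step (i): the NE.} Let $m_j=p_j-c\ge0$. Given $m_F$, SP$_L$ in effect chooses the indifferent type $x\le\theta+m_F$, and earns $(\theta+m_F-x)G(x)$. This revenue is zero for $x\le x_-$ and strictly decreasing for $x\ge x_+$. In between, its derivative has the sign of the strictly decreasing function $\theta+m_F-x-G(x)/g(x)$. Therefore:
\begin{itemize}
\item $x\in(x_-,x_+)$ is optimal if and only if $m_L=G(x)/g(x)$.
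\item $x=x_+$ is optimal if and only if $m_L\ge1/h(1)$, and $x>x_+$ is never optimal.
\item $x\le x_-$ is optimal if and only if $\theta+m_F\le x_-$.
\end{itemize}
The mirror statements hold for SP$_F$, so every NE has $x_-\le x\le x_+$.

An NE with $n_L=u\in(0,1)$ has $m_L=u/h(u)$ and $m_F=(1-u)/h(u)$, and it exists exactly when $\theta=\Theta(u)$. An NE with $x=x_+$ needs $\theta-m_L\ge x_+$. This forces $m_F=0$ and $m_L=\theta-x_+$, so it exists exactly when $\theta\ge\theta_+$. Symmetrically, an NE with $x=x_-$ exists exactly when $\theta\le\theta_-$. Hence there is exactly one NE.

For uniform types on $[0,w]$, we have $h=1/w$ and $\Theta(u)=w(3u-1)$. This gives (c).

\textbf{Step (ii): convexity.} Let $R(\theta)$ be the revenue of SP$_L$. It equals $0$ for $\theta\le\theta_-$, equals $u^2/h(u)$ at $\theta=\Theta(u)$, and equals $\theta-x_+$ for $\theta\ge\theta_+$. It is continuous.

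Put $\lambda=h'_+(u)/h(u)$. A supporting line of $h$ at $u$ is nonnegative at $0$ and at $1$, so
\begin{equation}\label{eq:munu}
\mu:=1-u\lambda\ge0,\qquad \nu:=1+(1-u)\lambda\ge0 .
\end{equation}
Let $D=1+\mu+\nu=3-(2u-1)\lambda$. The right derivatives of $\Theta$ and of $u^2/h$ are $D/h$ and $u(1+\mu)/h$. Thus,
\[
R'_+(\Theta(u))=\Lambda(u,\lambda):=\frac{u(1+\mu)}{1+\mu+\nu}\in(0,1).
\]
In the region \eqref{eq:munu}, direct differentiation gives
\begin{align}
\partial_\lambda\Lambda&=-u(2-u)/D^2<0,\label{eq:L1}\\
\partial_u\Lambda-\lambda^2\partial_\lambda\Lambda&=(4\mu+2\nu+u^2\lambda^2)/D^2>0.\label{eq:L2}
\end{align}

Fix $u_1<u_2$, and let $\ell$ be the affine function that agrees with $h$ at both points. It is positive on $[u_1,u_2]$ and at least $h$ on the rest of $[0,1]$. So $\tilde\lambda=\ell'/\ell$ satisfies \eqref{eq:munu} on $[u_1,u_2]$. Since $\tilde\lambda'=-\tilde\lambda^2$, \eqref{eq:L2} shows that $\Lambda(u,\tilde\lambda(u))$ is strictly increasing there. Concavity gives $h'_+(u_1)\ge\ell'\ge h'_+(u_2)$. Together with \eqref{eq:L1}, this yields
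\begin{align*}
R'_+(\Theta(u_1))&\le\Lambda(u_1,\tilde\lambda(u_1))\\
&<\Lambda(u_2,\tilde\lambda(u_2))\le R'_+(\Theta(u_2)).
\end{align*}

Hence $R$ is strictly convex on $(\theta_-,\theta_+)$, with slopes in $(0,1)$. Its slope is $0$ to the left of this interval and $1$ to the right, so $R$ is convex on the whole line. By reflection, the revenue of SP$_F$ is convex in $\theta$, with slope $-1$ on the left, slopes in $(-1,0)$ in the middle, and slope $0$ on the right. The sum of the two revenues is strictly convex in the middle and has slopes $-1$ and $1$ outside. Since $\theta=1+\Delta-t$, (a) and (b) follow. \qed

\end{document}
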